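\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ST}{\mathbb{S}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dk}{{\downarrow k}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Successive Refinement Gives the Exact Worst-Case Rate Cost of Incentives in Bayesian Persuasion with Many Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committed encoder observes an i.i.d.\ source and addresses $K$ self-interested decoders, each of which observes an arbitrary subset of a set of perfect rate-limited links. Alphabets are finite, and vanishing excess rate and regret are allowed. Consider the distributions of source and actions that cooperative decoders can achieve at rates $R$ and that satisfy the one-shot obedience constraints. For every network, we determine the rates $R'$ that suffice, in all games, to achieve these distributions with strategic decoders. They are exactly the rates at which the network can multicast the nested messages of a successive refinement network canonically associated with $R$. In particular, $R'=R$ suffices if and only if any two decoders with non-nested sets of links observe the same links of positive rate. With $K$ private links, every link must in the worst case carry the total rate. These two statements hold even when each decoder's distortion ignores the other decoders' actions, whereas the general converse uses interacting decoders. We also show that any Bayes correlated equilibrium is achieved by one public link of rate $I(U;V_1,\dots,V_K)$ and private keys whose length depends on the accuracy but not on the block length.
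\end{abstract}

\section{Introduction}

When the receivers of a message pursue their own objectives, a code must control what they learn as well as what they can reconstruct. Communication with non-aligned objectives goes back to the cheap talk game of Crawford and Sobel \cite{CS} and, for a sender who can commit, to the Bayesian persuasion game of Kamenica and Gentzkow \cite{KG}. With several receivers and unrestricted private messages, the achievable outcomes are the Bayes correlated equilibria of Bergemann and Morris \cite{BM}. Galperti and Perego \cite{GP} and Babichenko et al.\ \cite{BTXZ} let each receiver observe a subset of unrestricted channels. They show that all that matters is which receivers observe all the channels of which others. The opposite case, with restricted rates and no incentives, is the empirical coordination problem of Cuff, Permuter and Cover \cite{CPC}.

Le Treust and Tomala \cite{LT} combine the two restrictions for one decoder. Their solution imposes the information constraint of source coding and the incentive constraint of the one-shot game, and nothing more. Bou Rouphael and Le Treust \cite{BL} give a solution of the same form for two decoders in the successive refinement setting. They state upper and lower bounds for the Gray--Wyner network in \cite{BLgw}, and study a cascade in \cite{BLc}. These works raise a general question. On which networks can the two constraints be treated separately, and how much rate is needed when they cannot?

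In this paper, we answer this question, in the worst case over finite games, for every network of perfect links between one encoder and any number of decoders. We allow vanishing excess rate and regret, and the encoder selects the equilibrium. The decoders of any network split canonically into ordered layers. Giving to each decoder all the links observed in its layer produces a successive refinement network. Theorem~\ref{thm:main} states that the ability to carry the messages of this larger network is necessary and sufficient for achieving, with strategic decoders, all the obedient outcomes of cooperative codes. The extra rate is zero for the network of \cite{BL}, and is a factor of exactly $K$ for $K$ private links of equal rates. The proof needs no description of the cooperative region, for which \cite{CPC} gives only bounds even with two private links.

The converse rests on an entropy inequality. If two decoders jointly determine a symbol that neither can guess at any stage, then, for suitable actions, each must receive an almost complete description of the whole sequence of these symbols. We prove this by resampling alternately from the two posterior distributions, which produces a random walk on a group. The argument borrows from the entropy theory of random walks \cite{KV} and from the use of conditionally independent copies in \cite{ZY}.

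The achievability uses several known ideas. A public announcement can replace private recommendations after a private exchange, as shown by Lehrer and Sorin \cite{LS}, or when receivers have atomless types, as shown by Kuwahara et al.\ \cite{KMY}. These are one-shot results without rate constraints. Shuffled lists of recommendations appear in \cite{DHR}, and secret sharing across links in \cite{GP,BTXZ}. Schieler and Cuff \cite{SC} show that a key of negligible rate defeats an eavesdropper who must reconstruct the source. Our scheme reuses one family of shuffled lists over the whole block, compresses the list indices at the successive refinement rates, and controls the beliefs of all decoders exactly, outside a rare public event.

\subsection{Notations}

All alphabets are finite, logarithms are in base $2$, and $h$ is the binary entropy. We write $[m]=\{1,\dots,m\}$, $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$, and $\mu(f)=\sum_x\mu(x)f(x)$. The stage $T$ is uniform on $[n]$ and independent of all sequences. For $R\in\mathbb R_+^E$ and $F\subseteq E$, we set $R(F)=\sum_{e\in F}R_e$. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise.

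\section{System Model}

\begin{definition}
A \emph{network} consists of a finite set $E$ of links and of nonempty sets $E_1,\dots,E_K$ with union $E$. Decoder $k$ observes the links in $E_k$. It \emph{dominates} decoder $l$, written $l\preceq k$, if $E_l\subseteq E_k$. Two decoders are \emph{incomparable} if neither dominates the other. The network is \emph{domination-free} if any two distinct decoders are incomparable.
\end{definition}

\begin{definition}
A \emph{game} consists of a source distribution $P_U\in\Delta(\mathcal U)$, of action sets $\mathcal V_1,\dots,\mathcal V_K$ with product $\mathcal V$, and of distortion functions $d_0,d_1,\dots,d_K:\mathcal U\times\mathcal V\to\mathbb R$, where $d_0$ belongs to the encoder. It is \emph{non-interacting} if, as in \cite{BL}, $d_k$ depends only on $(u,v_k)$ for each $k\ge1$.
\end{definition}

A \emph{code} of length $n$ consists of stochastic maps
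\[
\sigma:\mathcal U^n\to\Delta\Big(\prod_{e\in E}\mathcal M_e\Big),\qquad
\tau_k:\prod_{e\in E_k}\mathcal M_e\to\Delta(\mathcal V_k^n),\quad k\in[K].
\]
Its \emph{rates} are $\frac1n\log|\mathcal M_e|$. Play proceeds as follows.
\begin{itemize}
\item The encoder commits publicly to $\sigma$.
\item The source $U^n$ is drawn from $P_U^n$, and the messages $(M_e)_{e\in E}$ from $\sigma(\cdot|U^n)$.
\item Each decoder observes $Y_k=(M_e)_{e\in E_k}$ and independently draws $V_k^n$ from $\tau_k(\cdot|Y_k)$.
\end{itemize}
The \emph{outcome} of the code is the distribution of $(U_T,V_T)$, where $V_t=(V_{1,t},\dots,V_{K,t})$. The \emph{regret} of decoder $k$ is the largest decrease of $\E[d_k(U_T,V_T)]$ that it can obtain by changing $\tau_k$. All regrets are zero exactly when the decoders play a Bayes--Nash equilibrium.

\begin{definition}\label{def:regions}
The \emph{cooperative region} $\CC(R)$ is the set of $Q\in\Delta(\mathcal U\times\mathcal V)$ such that, for every $\eps>0$, some code with rates at most $R+\eps$ has an outcome within $\eps$ of $Q$ in $\ell_1$ norm. The \emph{strategic region} $\ST(R)$ is defined by requiring in addition that all regrets be at most $\eps$. The optimal encoder distortion is
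\[
D_0(R)=\min_{Q\in\ST(R)}\E_Q[d_0(U,V)].
\]
\end{definition}

Both regions are compact, and they are nonempty by Nash's theorem. Under this definition a link of rate zero may carry $o(n)$ bits, whereas in \cite{BL} it carries nothing.

\begin{definition}
Let $V_\dk=(V_l)_{l\preceq k}$. A distribution $Q$ with $Q_U=P_U$ is \emph{obedient} if, for all $k$, $v_\dk$ and $v_k'$,
\begin{equation}\label{eq:obed}
\E_Q\Big[\big(d_k(U,V)-d_k(U,v_k',V_{-k})\big)\one\{V_\dk=v_\dk\}\Big]\le0 .
\end{equation}
We denote by $\OO$ the set of obedient distributions. Obedience is \emph{strict} if \eqref{eq:obed} is strict whenever $Q(v_\dk)>0$ and $v_k'\ne v_k$. We denote by $\mathrm{gap}_k(Q)$ the left side of \eqref{eq:obed}, maximized over $v'_k$ and then summed over $v_\dk$.
\end{definition}

Condition \eqref{eq:obed} is the incentive constraint of the one-shot game in which each decoder sees the recommendations of the decoders it dominates. On a domination-free network, $\OO$ is the set of Bayes correlated equilibria.

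\section{Main Result}

Join two decoders by an edge when they are incomparable. We call the connected components of this graph the \emph{layers}.

\begin{lemma}\label{lem:layers}
The layers can be numbered $\mathcal K_1,\dots,\mathcal K_L$ so that every decoder dominates all the decoders of the preceding layers.
\end{lemma}

\begin{definition}
Let $\bar E_i=\bigcup_{k\in\mathcal K_i}E_k$, so that $\bar E_1\subseteq\dots\subseteq\bar E_L=E$, and let
\[
\rho(R)=\big(R(\bar E_1),\dots,R(\bar E_L)\big).
\]
We write $V_{(i)}$, $V_{(\le i)}$ and $V_{(<i)}$ for the actions of layer $i$, of layers $1,\dots,i$, and of layers $1,\dots,i-1$. For a nondecreasing $\rho\in\mathbb R_+^L$, the successive refinement constraints define
\[
\QQ(\rho)=\big\{Q:\ Q_U=P_U,\ \ I(U;V_{(\le i)})\le\rho_i\ \text{ for all } i\in[L]\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:outer}
We have $\ST(R)\subseteq\CC(R)\subseteq\QQ(\rho(R))$. If the game is non-interacting or the network is domination-free, then $\ST(R)\subseteq\OO$.
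\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\begin{definition}
A nondecreasing $\rho\in\mathbb R_+^L$ is \emph{deliverable at rates $R'$} if the following holds for every $\eps>0$ and all large $n$. A uniform string of $\lfloor n\rho_L\rfloor$ bits can be encoded deterministically, at rates at most $R'+\eps$, so that with probability at least $1-\eps$ every decoder of every layer $i$ recovers the first $\lfloor n\rho_i\rfloor$ bits.
\end{definition}

This is the problem of multicasting nested message sets over a combination network \cite{BPD}. It involves no source and no incentives. By appending the missing bits to every link, we see that for nondecreasing $\tilde\rho$,
\begin{equation}\label{eq:slack}
\rho\text{ deliverable at }R',\quad\rho\le\tilde\rho\le\rho+\delta\quad\Longrightarrow\quad\tilde\rho\text{ deliverable at }R'+L\delta .
\end{equation}

\begin{theorem}\label{thm:main}
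For every network and all $R,R'\in\mathbb R_+^E$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\CC(R)\cap\OO\subseteq\ST(R')$ in every game.
\item[(b)] $\QQ(\rho(R))\cap\OO\subseteq\ST(R')$ in every game.
\item[(c)] $\rho(R)$ is deliverable at rates $R'$.
\end{enumerate}
If (c) fails, there is a game with $d_0\in\{0,1\}$ in which $\E_Q[d_0]=0$ for some $Q\in\CC(R)\cap\OO$, while $D_0(R')>0$.
\end{theorem}

The games used for Theorem~\ref{thm:main} have interacting decoders. The next bound does not need them.

\begin{theorem}\label{thm:nonint}
Let $F_l$ be the set of links observed by decoder $l$ or by some decoder incomparable with $l$. If $R'(E_l)<R(F_l)$ for some $l$, there is a non-interacting game with $d_0\in\{0,1\}$ in which $\E_Q[d_0]=0$ for some $Q\in\CC(R)\cap\OO$, while $D_0(R')>0$.
\end{theorem}

Lemma~\ref{lem:outer} gives (b)$\Rightarrow$(a). The converse statements are proved in Sec.~\ref{sec:conv}. The implication (c)$\Rightarrow$(b) and the following corollaries are proved in Sec.~\ref{sec:ach}.

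\begin{corollary}[No extra rate]\label{cor:free}
The inclusion $\CC(R)\cap\OO\subseteq\ST(R)$ holds in all games if and only if it holds in all non-interacting games, if and only if any two incomparable decoders observe the same links of positive rate. In that case, for every non-interacting game,
\[
\ST(R)=\QQ(\rho(R))\cap\OO,\qquad D_0(R)=\min_{Q\in\QQ(\rho(R))\cap\OO}\E_Q[d_0].
\]
\end{corollary}

When all rates are positive, the condition says that the sets $E_k$ are nested. Successive refinement networks are then the only ones on which incentives never cost rate.

\begin{corollary}[One layer]\label{cor:one}
If $L=1$, then (a) holds if and only if $R'(E_k)\ge R(E)$ for every $k$. On a domination-free network, this condition is necessary already for non-interacting games.
\end{corollary}

Thus $K$ private links of rate $r$ must be replaced by links of rate $Kr$. For the Gray--Wyner network, the condition is $R_0'+R_k'\ge R_0+R_1+R_2$ for $k=1,2$.

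\begin{corollary}[Public link]\label{cor:public}
Let $E_k=\{0,k\}$ and $R=(R_0,0,\dots,0)$. In every game, $\ST(R)$ is the set of Bayes correlated equilibria with $I(U;V_1,\dots,V_K)\le R_0$. For each such distribution and each accuracy $\eps$, codes exist for all large $n$ with private message sets that do not depend on $n$.
\end{corollary}

\begin{remark}\label{rem:exact}
The lower bounds hold for every equilibrium selection. In (b), the codes can be chosen with zero regret if $P_U,d_1,\dots,d_K$ are rational, or if the target is strictly obedient. For a strictly obedient target in a non-interacting game, they also work under the worst-case tie-breaking of \cite{BL}. See Sec.~\ref{sec:concl}.
\end{remark}

\section{Converse Proofs of Theorems \ref{thm:main} and \ref{thm:nonint}}\label{sec:conv}

\subsection{An Entropy Inequality}

Let $\mathcal A$ be a finite set with $0\notin\mathcal A$, and let $N\ge1$. A family $(g_a)_{a\in\mathcal A}$ in a finite group $G$ is \emph{$N$-free} if distinct reduced words of length at most $2N$ in the letters $g_a^{\pm1}$ have distinct values. We set $g_0=1$.

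Such a family always exists, by the classical proof that free groups are residually finite. Right multiplication by $a$ is a partial injection of the ball of radius $2N$ in the free group on $\mathcal A$. Extend it to a permutation $g_a$ of this ball, acting on the right. The value of a reduced word $w$ of length at most $2N$ then maps the identity to $w$.

\begin{lemma}\label{lem:walk}
Let $(g_a)$ be $N$-free. Let $W^n,C^n\in G^n$ and $\Lambda^n\in(\mathcal A\cup\{0\})^n$ have any joint distribution such that
\begin{enumerate}
\item[(i)] $\Prob(C_T\ne W_Tg_{\Lambda_T})\le\theta$;
\item[(ii)] $\Prob(\hat\Lambda=\Lambda_T\ne0)\le\theta$ whenever $\hat\Lambda$ is a randomized function of $(W^n,T)$, or of $(C^n,T)$.
\end{enumerate}
Then, with $p=\Prob(\Lambda_T\ne0)$,
\[
\frac1nH(\Lambda^n|W^n)\le\frac1N\Big(1+\frac1nH(W^n)\Big)+2h(p)+6N^2\theta\log(|\mathcal A|+1).
\]
\end{lemma}

\begin{proof}
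We construct sequences $Z_0,\dots,Z_{2N}\in G^n$ and label sequences $\boldsymbol\Lambda=(\Lambda^{(1)},\dots,\Lambda^{(2N)})$. Draw $Z_0$ from the law of $W^n$. For odd $s$, draw $(\Lambda^{(s)},Z_s)$ from the law of $(\Lambda^n,C^n)$ given $W^n=Z_{s-1}$. For even $s$, draw it from the law of $(\Lambda^n,W^n)$ given $C^n=Z_{s-1}$. Each draw is independent of the past given $Z_{s-1}$, and each step is a copy of the original triple. The chain rule, conditioning on the whole past and keeping the odd steps, gives
\begin{equation}\label{eq:walk}
N H(\Lambda^n|W^n)\le H(\boldsymbol\Lambda|Z_0)\le H(Z_{2N})+H(\boldsymbol\Lambda|Z_0,Z_{2N})
\le H(W^n)+nH(\boldsymbol\Lambda_T|Z_{0,T},Z_{2N,T}).
\end{equation}

By (i), except with probability at most $2N\theta$,
\begin{equation}\label{eq:word}
Z_{0,T}^{-1}Z_{2N,T}=g_{\Lambda_T^{(1)}}\,g_{\Lambda_T^{(2)}}^{-1}\cdots g_{\Lambda_T^{(2N-1)}}\,g_{\Lambda_T^{(2N)}}^{-1}.
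\end{equation}
For $s'<s$, the label $\Lambda_T^{(s')}$ is independent of step $s$ given $(Z_{s-1},T)$. It is therefore an admissible guess in (ii), and $\Prob(\Lambda_T^{(s')}=\Lambda_T^{(s)}\ne0)\le\theta$. Hence, except with probability at most $(2N+N(2N-1))\theta\le3N^2\theta$, equation \eqref{eq:word} holds and the nonzero labels in it are distinct.

On that event, deleting the factors $g_0^{\pm1}$ leaves a reduced word, which is determined by its value. This word and the set $\{s:\Lambda_T^{(s)}\ne0\}$ determine $\boldsymbol\Lambda_T$. The set has entropy at most $2Nh(p)$, so Fano's inequality gives
\[
H(\boldsymbol\Lambda_T|Z_{0,T},Z_{2N,T})\le2Nh(p)+1+3N^2\theta\cdot2N\log(|\mathcal A|+1).
\]
Substitute this in \eqref{eq:walk} and divide by $nN$.
\end{proof}

\subsection{Games Built from Tests}

In the games below, each action is a tuple of components. The encoder has a list of \emph{requirements} on $(u,v)$. Its distortion $d_0$ is $0$ if all of them hold, and $1$ otherwise.

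\begin{definition}
A \emph{test} between two decoders $k$ and $l$ has as parameters an $N$-free family $(g_a)_{a\in\mathcal A}$ in $G$ and an integer $q\ge4$. Decoder $k$ has an action component $C\in G$, and decoder $l$ has a component $W\in G$. The test has a \emph{label} $\Lambda\in\mathcal A\cup\{0\}$ of one of two kinds.
\begin{itemize}
\item In a \emph{state test}, $\Lambda$ is a component of the source symbol. The encoder requires $C=Wg_\Lambda$.
\item In an \emph{action test}, $\Lambda$ is the letter $a\in\mathcal A$ such that $C=Wg_a$, and $\Lambda=0$ if there is none. The encoder requires $\Lambda\ne0$.
\end{itemize}
Each of the two decoders also has a component $\beta\in\mathcal A\cup\{0\}$, called its \emph{bet}, which costs it
\begin{equation}\label{eq:bet}
\one\{\beta\ne0\}\Big(\frac2q-\one\{\beta=\Lambda\}\Big).
\end{equation}
The encoder requires both bets to be $0$. A game is \emph{built from tests} if each $d_k$, $k\ge1$, is the sum of the costs \eqref{eq:bet} of the tests in which decoder $k$ takes part.
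\end{definition}

Such a game is non-interacting if all its tests are state tests. Suppose that $D_0(R')=0$ in a game built from tests. Then, for each $\eps>0$, there is a code with
\begin{equation}\label{eq:codes}
\text{rates at most }R'+\eps,\qquad\text{regrets at most }\eps,\qquad\E[d_0(U_T,V_T)]\le\eps .
\end{equation}
In this section, $o(1)$ denotes a quantity that vanishes with $\eps$ when the game is fixed.

\begin{lemma}\label{lem:test}
For the codes \eqref{eq:codes}, every test satisfies $\frac1nH(W^n|Y_l)=o(1)$ and $\frac1nH(\Lambda^n|W^n)\le\xi+o(1)$, where
\begin{equation}\label{eq:xi}
\xi=\frac{1+R'(E)}N+2h(p)+\frac{18N^2}{q}\log(|\mathcal A|+1).
\end{equation}
Here $p=\Prob(\Lambda\ne0)$ for a state test, and $p=1$ for an action test.
\end{lemma}

\begin{proof}
Either decoder may keep its other components and replace its bets in this test by any randomized guesses $\hat\Lambda_t$ based on its messages and its own actions. Its present bets have expected cost at least $-\eps$, and its regret is at most $\eps$. Therefore
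\begin{equation}\label{eq:guess}
\Prob(\hat\Lambda_T=\Lambda_T\ne0)\le\frac2q\,\Prob(\hat\Lambda_T\ne0)+2\eps .
\end{equation}

Let decoder $l$ draw a second action sequence from $\tau_l(\cdot|Y_l)$, conditionally independently of everything else. Let $\tilde W^n$ and $\tilde\Lambda^n$ be the component and the label that would result from playing it. Except with probability at most $2\eps$, both draws meet all the requirements at stage $T$, and then $W_Tg_{\Lambda_T}=C_T=\tilde W_Tg_{\tilde\Lambda_T}$. Put $\omega=\Prob(W_T\ne\tilde W_T)$.

In a state test, $\tilde\Lambda_T=\Lambda_T$, so $\omega\le2\eps$. In an action test, let decoder $l$ guess $a$ when $W_t^{-1}\tilde W_t=g_ag_{a'}^{-1}$ with $a\ne a'$ in $\mathcal A$, and guess $0$ otherwise. This is well defined by $N$-freeness. The guess is correct whenever $W_t\ne\tilde W_t$ and both draws meet the requirements. Thus \eqref{eq:guess} gives $\omega-2\eps\le\omega/2+2\eps$, that is, $\omega\le8\eps$. In both cases, Fano's inequality yields
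\[
\tfrac1nH(W^n|Y_l)=\tfrac1nH(W^n|Y_l,\tilde W^n)\le H(W_T|\tilde W_T)=o(1).
\]

It follows that $\frac1nH(W^n)\le R'(E)+o(1)$. For small $\eps$, \eqref{eq:codes} and \eqref{eq:guess} give the hypotheses of Lemma~\ref{lem:walk} with $\theta=3/q$. Since $\Prob(\Lambda_T\ne0)\to p$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonint}}

\subsubsection{The game}
Let $U=(X_e)_{e\in F_l}$ have independent components. The variable $X_e$ equals $0$ with probability $1-p_e$, and is otherwise uniform on $[q]$. For large $q$, by continuity, we can choose $p_e\le R_e/\log q$ such that
\[
H(X_e)=h(p_e)+p_e\log q=R_e .
\]
For $e\in E_l$, decoder $l$ has an action component that is required to equal $X_e$. For $e\in F_l\setminus E_l$, choose a decoder $k(e)$ that observes $e$ and is incomparable with $l$. Introduce a state test with $\mathcal A=[q]$ and label $X_e$, in which $k(e)$ plays $C_e$ and $l$ plays $W_e$. Choose first $N$ and then $q$ so large that every test has
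\begin{equation}\label{eq:small}
|E|\,\xi<R(F_l)-R'(E_l).
\end{equation}

\subsubsection{The target}
Under $Q$, the variables $W_e$ are uniform and independent of each other and of $U$, and the other components are determined by the requirements. Thus $\E_Q[d_0]=0$.

To see that $Q\in\CC(R)$, let the tuple $(W_{e,t})_e$ cycle through all its values according to a fixed schedule, and send an almost lossless description of $X_e^n$ on link $e$. Every component that depends on $X_e$ is played by a decoder that observes $e$.

To see that $Q\in\OO$, fix $e\in F_l\setminus E_l$. By incomparability, $V_{\downarrow l}$ does not contain $C_e$, which is the only component involving $X_e$. Likewise, $V_{\downarrow k(e)}$ does not contain $W_e$, and $C_e$ is independent of $U$ and of all $W_{e'}$, $e'\ne e$, taken together. So $X_e$ is independent of each of these two tuples. A nonzero bet wins with conditional probability at most $1/q$, and has positive expected cost.

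\subsubsection{The lower bound}
Suppose that $D_0(R')=0$, and consider the codes \eqref{eq:codes}. For $e\in E_l$, data processing and Fano's inequality give $\frac1nH(X_e^n|Y_l)=o(1)$. For $e\in F_l\setminus E_l$, Lemma~\ref{lem:test} gives
\[
H(X_e^n|Y_l)\le H(X_e^n|W_e^n)+H(W_e^n|Y_l)\le n(\xi+o(1)).
\]
Now $nR(F_l)=H(U^n)\le H(Y_l)+\sum_eH(X_e^n|Y_l)$ and $H(Y_l)\le n(R'(E_l)+o(1))$. This contradicts \eqref{eq:small}, or the hypothesis $R'(E_l)<R(F_l)$ if there is no test. \hfill$\square$

\begin{remark}
The failure is not caused by ties. If all $R_e>0$, run the construction at slightly smaller rates. Append to the source independent variables $\Theta_k$, uniform on the non-bet part of $\mathcal V_k$, and add to $d_k$ the indicator that this part differs from $\Theta_k$. The lower bound is unaffected. Mix $Q$, with a small weight, with the outcome in which each decoder plays $\Theta_k$ and does not bet. The mixture is strictly obedient, lies in $\CC(R)$ by time sharing, and lies outside the closed set $\ST(R')$.
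\end{remark}

\subsection{Converse of Theorem \ref{thm:main}}

Theorem~\ref{thm:nonint} forces information across one edge of the incomparability graph. We now chain action tests in order to force it along paths. Fix $\delta>0$.

\subsubsection{The game}
Let $U=(X_e)_{e\in E}$ have independent components with $H(X_e)=R_e$. Call a pair $(k,e)$ \emph{relevant} if $k\in\mathcal K_i$ and $e\in\bar E_i$ for some $i$. Since layers are connected, for each relevant pair there are distinct decoders $k_0,\dots,k_r=k$, with $0\le r<K$, such that $e\in E_{k_0}$ and consecutive decoders are incomparable. For each relevant pair, we add the following separate action components and requirements.
\begin{itemize}
\item Decoder $k_0$ plays $W_0$ in the alphabet $G_0$ of $X_e$. The encoder requires $W_0=X_e$.
\item For $s\in[r]$, there is an action test with alphabet $\mathcal A_s=G_{s-1}\times[q_s]$, group $G_s$ and parameter $q_s$, in which $k_{s-1}$ plays $C_s$ and $k_s$ plays $W_s$. The encoder also requires that the first coordinate of its label $\Lambda_s$ be $W_{s-1}$.
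\end{itemize}
Choose $N$ large, and then $q_1,G_1,q_2,G_2,\dots$ in this order, so that every test has $\xi\le\delta/(2K)$. This is possible because $h(1)=0$ and \eqref{eq:xi} does not involve the group of the test itself.

\subsubsection{The target}
Under $Q$, the variables $W_s\in G_s$ and $S_s\in[q_s]$, $s\ge1$, of all the paths are uniform and independent of each other and of $U$. All bets are $0$, and
\[
W_0=X_e,\qquad C_s=W_s\,g_{(W_{s-1},S_s)} .
\]
Then $\E_Q[d_0]=0$. On each path, only $W_0$ and $C_1$ depend on the source. They depend on it through $X_e$, and both are played by $k_0$. As before, a fixed schedule for the uniform variables and an almost lossless description of each $X_e^n$ on link $e$ show that $Q\in\CC(R)$.

We check obedience in test $s$ of a given path. The tuple $V_{\downarrow k_s}$ does not contain $C_s$, the only component involving $S_s$. The tuple $V_{\downarrow k_{s-1}}$ contains neither $W_s$ nor $C_{s+1}$. It thus involves $(W_s,S_s)$ only through $C_s$, which is jointly independent of $U$ and of all the uniform variables other than $W_s$. Hence $S_s$ is independent of each of the two tuples.

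A deviation may change the bet and the group component together. If $k_s$ plays $w$ and bets on $a$, it wins only if $g_{(W_{s-1},S_s)}=W_s^{-1}wg_a$. If $k_{s-1}$ plays $c$ and bets on $a$, it wins only if $g_{(W_{s-1},S_s)}=g_ac^{-1}C_s$. In each case the right side is fixed by the decoder's tuple and deviation, and is compatible with at most one value of $S_s$. Every nonzero bet therefore has conditional expected cost at least $1/q_s$, and $Q\in\OO$.

\subsubsection{The lower bound}
Suppose that $D_0(R')=0$ in this game, and consider the codes \eqref{eq:codes}. By Fano's inequality, $\frac1nH(X_e^n|W_0^n)$ and $\frac1nH(W_{s-1}^n|\Lambda_s^n)$ are $o(1)$. For a relevant pair with $r\ge1$, Lemma~\ref{lem:test} gives
\[
H(X_e^n|Y_k)\le H(X_e^n|W_0^n)+\sum_{s=1}^r\big[H(W_{s-1}^n|\Lambda_s^n)+H(\Lambda_s^n|W_s^n)\big]+H(W_r^n|Y_k)\le n\Big(\frac\delta2+o(1)\Big).
\]
For $r=0$, data processing gives $H(X_e^n|Y_k)\le H(X_e^n|W_0^n)$. Hence there is an encoder with
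\begin{equation}\label{eq:equiv}
\text{rates at most }R'+\delta,\qquad H(X_e^n|Y_k)\le n\delta\ \text{ for all relevant }(k,e).
\end{equation}

\begin{lemma}\label{lem:deliver}
If an encoder satisfying \eqref{eq:equiv} exists for every $\delta>0$, then $\rho(R)$ is deliverable at rates $R'$.
\end{lemma}

The proof is in Appendix~\ref{app:deliver}. Consequently, if (c) fails, then $D_0(R')>0$ in the game constructed for some $\delta$. This proves the last assertion of Theorem~\ref{thm:main}, and (a)$\Rightarrow$(c). \hfill$\square$

\section{Achievability Proof of Theorem \ref{thm:main}}\label{sec:ach}

\subsection{Exact Beliefs}

We prove a statement that does not involve the distortion functions.

\begin{proposition}\label{prop:exact}
Let $\rho$ be deliverable at rates $R'$, and let $0<\delta<1/3$. Suppose that $Q_U=P_U$, that $Q_V$ is rational, and that $I(U;V_{(\le i)})\le\rho_i+\delta$ for all $i$. For all large $n$, there is a code with rates at most $R'+(L^2+2L+2)\delta$, with deterministic decoders, and with a flag $\Phi\in\{0,1\}$ observed by all decoders, such that $\Prob(\Phi=1)\le3\delta$ and, conditionally on $\Phi=0$, for all $k$ and $t$:
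\begin{enumerate}
\item[(i)] $(U_t,V_t)$ has distribution $Q$;
\item[(ii)] the distribution of $(U_t,V_t)$ given $Y_k$ is $Q(\cdot\,|V_{\dk,t})$.
\end{enumerate}
\end{proposition}

The next lemma, proved in Appendix~\ref{app:repair}, converts approximate beliefs into exact ones.

\begin{lemma}\label{lem:repair}
Let $\mu=\bigotimes_t\mu_t$ be a product distribution on $\mathcal U^n$ in which every positive $\mu_t(u)$ is at least $c$. Let $0<\delta<1$, and let $f:\mathcal U^n\to[0,1]$ satisfy $n|\mathcal U|\,\mu(1-f)\le\delta c^{3/2}/2$. Then some distribution $\nu$ with marginals $\mu_1,\dots,\mu_n$ satisfies $(1-\delta)\nu\le f\mu$ pointwise.
\end{lemma}

\subsection{Achievability Scheme}

We now prove Proposition~\ref{prop:exact}.

\subsubsection{Tables and keys}
Choose $m$ such that all the numbers $mQ(v_{(i)}|v_{(<i)})$ are integers. For each layer $i$ and each $v_{(<i)}$ of positive probability, draw a table with $m$ rows, in which each profile $v_{(i)}$ occurs exactly $mQ(v_{(i)}|v_{(<i)})$ times, in uniformly random order. The tables are independent of each other and of $U^n$. We denote their collection by $\Pi$, and a realization by $\pi$. The number of realizations does not depend on $n$.

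An index $j=(j_1,\dots,j_L)\in[m]^L$ selects a profile $v=\pi(j)$ recursively: $v_{(i)}$ is row $j_i$ of the table attached to $v_{(<i)}$. For fixed $\pi$ and uniform $j$, this profile has distribution $Q_V$. The same holds for fixed $j$ and random $\Pi$.

The \emph{key} $\kappa_l$ of a decoder $l$ consists of its own column in every table of its layer. Let $\kappa_\dk=(\kappa_l)_{l\preceq k}$. We claim that, for fixed $j$, the keys $\kappa_\dk$ determine $\Pi(j)_\dk$, and
\begin{equation}\label{eq:table}
\Prob\big(\Pi(j)=v\,\big|\,\kappa_\dk\big)=Q\big(v\,\big|\,\Pi(j)_\dk\big).
\end{equation}
Let $i$ be the last layer containing a decoder dominated by $k$. The keys $\kappa_\dk$ reveal all the tables of the preceding layers, and hence $v_{(<i)}$. They also reveal certain columns of the table attached to $v_{(<i)}$. The rows that agree with row $j_i$ in these columns remain exchangeable, and their empirical distribution is $Q(v_{(i)}|v_\dk)$. Finally, the tables of the later layers are independent of the tables of layers $1,\dots,i$. This proves \eqref{eq:table}.

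\subsubsection{Codebook generation}
Let $I_i=I(U;V_{(i)}|V_{(<i)})$ and $\tilde\rho=\rho+(L+2)\delta$. For large $n$, choose integers $n_i\ge n(I_i+\delta)$ such that $n_1+\dots+n_i\le\lfloor n\tilde\rho_i\rfloor$, with equality for $i=L$. Write $\bar n=n_1+\dots+n_L$, and split strings of $\bar n$ bits as $b=(b_1,\dots,b_L)$. By \eqref{eq:slack}, there is a delivery code with rates at most $R'+(L^2+2L+1)\delta$ that conveys $b_{\le i}$ to every decoder of every layer $i$, for all but a fraction at most $\delta$ of the strings.

For each $i$ and each $b_i\in\{0,1\}^{n_i}$, draw a codeword $j_i^n(b_i)$ uniformly and independently from $[m]^n$. The same codebook will serve for all $\pi$. Let $j_t(b)=(j_{i,t}(b_i))_{i\in[L]}$ and
\[
\mu_{\pi,b_{\le i}}(u^n)=\prod_{t=1}^nQ\big(u_t\,\big|\,\pi(j_t(b))_{(\le i)}\big),\qquad
\mu_{\pi,\emptyset}=P_U^n,\qquad\bar\mu_\pi=2^{-\bar n}\sum_b\mu_{\pi,b}.
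\]

We use the soft covering argument, see \cite{Cuff}. Fix $\pi$, $b_{<i}$ and the codewords of the layers preceding $i$. On the support of the denominator, the ratios $\mu_{\pi,b_{\le i}}(u^n)/\mu_{\pi,b_{<i}}(u^n)$ are i.i.d.\ over $b_i$, with mean $1$. Split each ratio according to whether it exceeds $2^{n(I_i+\delta/2)}$. The average of the lower parts has variance at most $2^{-n\delta/2}$. The average of the upper parts has mean absolute deviation at most twice its mean. Averaging over $u^n$ and the codebook, we get
\[
\E\Big\|2^{-n_i}\sum_{b_i}\mu_{\pi,b_{\le i}}-\mu_{\pi,b_{<i}}\Big\|_1
\le2^{-n\delta/4}+2\,Q^n\Big(\frac1n\sum_{t=1}^n\log\frac{Q(U_t|V_{(\le i),t})}{Q(U_t|V_{(<i),t})}>I_i+\frac\delta2\Big).
\]
The right side is exponentially small by Hoeffding's inequality. By the triangle inequality over the layers, we can fix a codebook with
\[
\sum_\pi\|\bar\mu_\pi-P_U^n\|_1\le\eta_n,
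\]
where $\eta_n\to0$ exponentially fast.

\subsubsection{Encoding strategy}
Let $f_\pi=\min(1,P_U^n/\bar\mu_\pi)$, with $f_\pi=1$ where $\bar\mu_\pi=0$. The average over $b$ of $\sum_\pi\mu_{\pi,b}(1-f_\pi)$ is at most $\eta_n$. Call $b$ \emph{good} if this sum is at most $\sqrt{\eta_n}$ and the delivery code makes no error on $b$. A fraction at least $1-\sqrt{\eta_n}-\delta$ of the strings are good, and goodness does not depend on $\pi$.

For large $n$, Lemma~\ref{lem:repair} applies to every $\pi$ and every good $b$, with $c$ the smallest positive value of $Q(u|v)$. It gives a distribution $\nu_{\pi,b}$ with the same one-letter marginals as $\mu_{\pi,b}$, and
\begin{equation}\label{eq:dom}
\sum_{b\text{ good}}(1-\delta)2^{-\bar n}\nu_{\pi,b}\le f_\pi\bar\mu_\pi\le P_U^n .
\end{equation}
Given $(\pi,u^n)$, the encoder sets $\Phi=0$ and selects the good string $B=b$ with probability $(1-\delta)2^{-\bar n}\nu_{\pi,b}(u^n)/P_U^n(u^n)$. By \eqref{eq:dom}, these probabilities sum to at most one. With the remaining probability, it sets $\Phi=1$ and selects a fixed string. For good $b$, we thus have
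\begin{equation}\label{eq:joint}
\Prob(\Pi=\pi,B=b,U^n=u^n,\Phi=0)=\Prob(\Pi=\pi)\,(1-\delta)2^{-\bar n}\,\nu_{\pi,b}(u^n).
\end{equation}
In particular, $\Prob(\Phi=1)\le2\delta+\sqrt{\eta_n}\le3\delta$ for large $n$.

The encoder sends $B$ with the delivery code, and $\Phi$ on every link. It distributes the keys as in \cite{GP,BTXZ}. Each $\kappa_l$ is viewed as an element of a cyclic group and split, with fresh randomness, into uniform additive shares, one for each link of $E_l$. The flag and the shares use a number of bits that does not depend on $n$, so the rate bound holds for large $n$.

When $\Phi=0$, decoder $k\in\mathcal K_i$ recovers $B_{\le i}$ and $\kappa_\dk$. It computes and plays its own coordinate of $V_t=\Pi(j_t(B))$. When $\Phi=1$, it plays a fixed action.

\subsubsection{Control of beliefs}
Condition on $\Phi=0$. By \eqref{eq:joint}, $B$ is independent of $\Pi$, and $U_t$ has distribution $Q(\cdot|V_t)$ given $(\Pi,B)$. This proves (i). Together with \eqref{eq:table}, it gives
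\begin{equation}\label{eq:belief}
\Prob(U_t=u,V_t=v\,|\,B,\kappa_\dk,\Phi=0)=Q(u,v\,|\,V_{\dk,t}).
\end{equation}
If $l\not\preceq k$, decoder $k$ misses at least one share of $\kappa_l$, and the shares of $\kappa_l$ that it sees are independent uniform noise. Hence $Y_k$ is generated from $(B,\kappa_\dk)$ and independent randomness, and adding $Y_k$ to the conditioning does not change \eqref{eq:belief}. Finally, $V_{\dk,t}$ is a function of $Y_k$, because $Y_k$ contains $Y_l$ for each $l\preceq k$. Averaging \eqref{eq:belief} given $Y_k$ proves (ii). \hfill$\square$

Note that \eqref{eq:belief} conditions on the whole string $B$. It therefore does no harm if the delivery code shows a decoder some bits intended for later layers.

\subsection{Conclusion}\label{sec:concl}

Assume (c), and let $Q\in\QQ(\rho(R))\cap\OO$. For every $\lambda\in(0,1)$, there is a distribution $P_V$ on the support of $Q_V$ such that
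\[
Q'=(1-\lambda)Q+\lambda\,P_U\otimes P_V
\]
has a rational marginal on $\mathcal V$. Given $\delta$, Proposition~\ref{prop:exact} applies to $Q'$ for all small $\lambda$. The outcome of the resulting code is within $6\delta$ of $Q'$. Distortions are additive over the stages, so by (i) and (ii) the regret of decoder $k$ is at most
\[
\mathrm{gap}_k(Q')+6\delta\max|d_k| .
\]
The function $\mathrm{gap}_k$ is continuous and vanishes at $Q$. Letting $\lambda$ and $\delta$ tend to zero gives $Q\in\ST(R')$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

We now justify Remark~\ref{rem:exact}. If $Q$ is strictly obedient, so is $Q'$ for small $\lambda$. If the data are rational, then $\OO$ is a rational polytope, and we take for $Q'$ a nearby rational point of $\OO$ instead. In both cases the prescribed actions are best responses when $\Phi=0$. Since all decoders observe the flag, we obtain an exact equilibrium by letting them play, when $\Phi=1$, any equilibrium of the finite Bayesian game conditional on that event. In the strictly obedient non-interacting case, the best responses are unique when $\Phi=0$. Tie-breaking then affects only an event of probability at most $3\delta$.

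\subsection{Special Cases}

\subsubsection{Proof of Corollary \ref{cor:free}}
Suppose that incomparable decoders observe the same links of positive rate. By connectedness, each decoder of layer $i$ observes all the links of positive rate in $\bar E_i$. Writing the string on the links of $\bar E_1$, then on those of $\bar E_2\setminus\bar E_1$, and so on, delivers $\rho(R)$ at rates $R$. Theorem~\ref{thm:main} gives the inclusion in all games, and (b) with Lemma~\ref{lem:outer} gives the formula. Otherwise $R(F_l)>R(E_l)$ for some $l$, and Theorem~\ref{thm:nonint} applies with $R'=R$.

\subsubsection{Proof of Corollary \ref{cor:one}}
If $L=1$, condition (c) asks to send one message of rate $R(E)$ to all decoders. By Fano's inequality, this requires $R'(E_k)\ge R(E)$ for all $k$. It is achieved under that condition by sending independent random hashes of the message, of rates slightly above $R'_e$, on the links. In a domination-free network, $L=1$ and $F_l=E$ for all $l$, so Theorem~\ref{thm:nonint} gives the last assertion.

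\subsubsection{Proof of Corollary \ref{cor:public}}
The network is domination-free, and $\rho(R)=R_0$ is deliverable on link $0$. The description of $\ST(R)$ follows from (b) and Lemma~\ref{lem:outer}. In the scheme, $B$ and $\Phi$ can be sent on link $0$ alone. The private links then carry only shares of keys.

\medskip
Theorem~\ref{thm:main} concerns the worst case over games. It does not give $D_0(R)$ for an individual game on an arbitrary network, a problem that contains the cooperative one. We also leave open the exact condition on $R'$ when only non-interacting games are considered on a general network. Theorem~\ref{thm:nonint} gives a necessary condition, which is sufficient when $R'=R$ or when the network is domination-free.

\appendices

\section{Proofs of Lemmas \ref{lem:layers} and \ref{lem:outer}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:layers}]
Let $l,l'$ be incomparable, and let $k$ lie in another layer, so that $k$ is comparable with both. Neither $l\preceq k\preceq l'$ nor $l'\preceq k\preceq l$ is possible. By connectedness, if $k$ dominates one decoder of another layer, it dominates all of that layer. Similarly, if $k$ is dominated by one decoder of another layer, it is dominated by all of them. So, of any two layers, all the decoders of one dominate all the decoders of the other. This relation is transitive, and the layers can be sorted accordingly.
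\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
Consider a code with rates at most $R+\eps$, and let $M=(M_e)_{e\in\bar E_i}$. Since the source is i.i.d.,
\[
I(U_T;V_{(\le i),T})\le I(U_T;M,T)\le\tfrac1nI(U^n;M)\le R(\bar E_i)+|E|\eps .
\]
The first claim follows by continuity.

For the second claim, it suffices to show that $\mathrm{gap}_k$ of the outcome is at most the regret of decoder $k$. On a domination-free network, $V_\dk=V_k$, and decoder $k$ can apply the maximizing map $v_k\mapsto v'_k$ at each stage. In a non-interacting game, decoder $k$ can run all the strategies $\tau_l$, $l\preceq k$, by itself. The resulting copy of $V_\dk^n$ has the same joint distribution with $U^n$ as the original, and the decoder can apply the maximizing map $v_\dk\mapsto v_k'$ to this copy.
\end{proof}

\section{Proof of Lemma \ref{lem:deliver}}\label{app:deliver}

We use two classical facts about finite i.i.d.\ sources. A hash of $X^n$ of any rate above $H(X|Y)$ allows recovery of $X^n$ from $Y^n$ with vanishing error \cite{SW}. For any rate below $H(X)$, some function of $X^n$ is a string of that rate whose total variation distance from the uniform distribution vanishes \cite{VV}.

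Fix $\delta$, write $\rho=\rho(R)$, and apply the encoder of \eqref{eq:equiv} independently to many blocks. For each relevant pair $(k,e)$, append a hash of the sequence $X_e$, of rate $2\delta$ per source symbol, to a link of $E_k$. With probability tending to one, each decoder of layer $i$ recovers the sequences $X_e$, $e\in\bar E_i$.

Put $\rho_0=0$ and $\bar E_0=\emptyset$. From the sequences $X_e$, $e\in\bar E_i\setminus\bar E_{i-1}$, extract an asymptotically uniform string of rate $r_i=\max(0,\rho_i-\rho_{i-1}-\delta)$. These strings are independent, so their concatenation is asymptotically uniform. With probability tending to one, all decoders of each layer $i$ recover its prefix of rate $\rho_i^-=r_1+\dots+r_i$.

Consider the set of strings for which some tuple of link messages leads every decoder to the correct prefix. Its probability tends to one under the distribution of the extracted string, and hence under the uniform distribution. Assigning such a tuple to each string of this set defines a deterministic encoder. Lengths that are not multiples of the original block length are handled by rounding up the number of blocks. Thus $\rho^-$ is deliverable at rates $R'+(2K|E|+1)\delta$.

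Since $\rho^-\le\rho\le\rho^-+L\delta$, \eqref{eq:slack} shows that $\rho$ is deliverable at rates $R'+(2K|E|+1+L^2)\delta$. As $\delta$ is arbitrary, the lemma follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

Let $(\phi_s)$ consist of $\phi_0=1$ and, for each $t$, of an orthonormal basis of the mean-zero functions of $u_t$ in $L^2(\mu_t)$. There are at most $n|\mathcal U|$ such functions. They are orthonormal in $L^2(\mu)$, and $|\phi_s|\le c^{-1/2}$ on the support of $\mu$. The matrix
\[
\mathsf A_{ss'}=\mu\big((1-f)\phi_s\phi_{s'}\big)
\]
therefore has $\ell_1$ operator norm at most $n|\mathcal U|\mu(1-f)/c\le\delta\sqrt c/2\le1/2$.

Let $\mathsf e$ be the unit vector of index $0$, and let $x=(\mathsf I-\mathsf A)^{-1}\mathsf e$. The Neumann series gives $\|x-\mathsf e\|_1\le\delta\sqrt c$. Hence $\psi=\sum_sx_s\phi_s$ satisfies $|\psi-1|\le\delta$ on the support of $\mu$. The measure $\nu=\psi f\mu$ is nonnegative, and
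\[
\nu(\phi_s)=\big((\mathsf I-\mathsf A)x\big)_s=\one\{s=0\}=\mu(\phi_s)\qquad\text{for all }s .
\]
So $\nu$ is a probability distribution with the same one-letter marginals as $\mu$. Finally, $(1-\delta)\nu\le(1-\delta^2)f\mu\le f\mu$. \hfill$\square$

\end{document}
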